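# How Much Information Do Information Rewards Gather?

Claude

*Autonomous unpublished manuscript*

## Abstract

Information rewards are the strictly concave functions of the reciprocal occupancy, and they include count-based and maximum entropy exploration. We ask how much Shannon information about the environment their optimal policies collect, compared with the best policy, when the observation noise is unknown. We determine the worst-case ratio up to absolute constants for every differentiable information reward. With $N$ states and $N$ samples, maximum entropy exploration can fall short by a factor of order $N/\log N$, while count-based exploration falls short by at most order $N^{1/3}$. No fixed information reward has a better order, and every one that matches it is essentially the square root. With $T$ samples, the corresponding choice is $\alpha$-information with $\alpha=\log(T/N)/\log(NT)$. We also determine what tuning can achieve. For $T=N$, tuning $\alpha$ to the environment leaves the ratio at order $N^{1/3}$, tuning the whole reward function to $N$ gives $N^{1/4}$, and tuning it to the environment gives $\log N/\log\log N$.

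## 1 Introduction

Artificial curiosity (Schmidhuber, 1991) rewards an agent for experience from which it can learn. Two standard instances are count-based exploration (Strehl and Littman, 2008; Bellemare et al., 2016) and maximum entropy exploration (Hazan et al., 2019). Nedergaard and Morales (2026) derive both from invariance requirements, which lead to the *information rewards* $f(1/p_\pi(s))$, with $f$ strictly concave and $p_\pi$ the occupancy. They distinguish a one-parameter family, $\alpha$-information, by a geodesic property that holds when every occupancy is realizable. They leave open which $f$, and which $\alpha$, should be used.

Existing guarantees concern other goals or particular rewards. Work on reward-free learning asks for data that cover every policy (Jin et al., 2020; Amortila et al., 2024). For that goal, Zhang et al. (2021) prove an upper bound for Rényi entropy that improves as $\alpha\to1$, although their gridworld experiments favor $\alpha=0$ over both $\alpha=\pm1$. Gu et al. (2026) study coverage objectives corresponding to $\alpha\ge1$. Given an observation model, one can instead optimize an experimental design criterion directly (Mutný et al., 2023). Closest in motivation, Viteri et al. (2026) give examples in which specified intrinsic rewards select policies whose evidence is strictly dominated. None of these works ranks all information rewards by how much information they can lose.

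The closest mathematical precedents are in fair resource allocation. Bertsimas et al. (2011, 2012) use first-order optimality to bound the total utility lost by maximizing a power welfare function. We use the same starting point, and their exponent appears as one of the two terms in Theorem 3.3. Goel and Meyerson (2006) and Goel et al. (2009) construct, from the feasible set, allocations that approximate a large class of concave welfare functions within a logarithmic factor. An intrinsic reward is normally chosen before the feasible set is known, and this turns out to have a polynomial cost.

In this paper, we place a hidden label on each state and measure the mutual information between the labels and the agent's noisy observations. We give a formula, sharp up to absolute constants, for the worst-case fraction of the attainable information that an information reward gathers. We then optimize the formula over $f$. This yields an operational characterization of $\alpha$-information for $|\alpha|<1$, with no assumption that every occupancy is realizable. In particular, the count-based bonus, usually derived from concentration inequalities, arises as the solution of a minimax problem.

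## 2 Preliminaries

Throughout, $N,T\ge16$ are integers and $c_0:=1-1/e$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

### 2.1 Reinforcement learning

An environment has a state space $\mathcal S$ of at most $N$ states, finitely many actions, a starting distribution, a transition kernel, a reward $r:\mathcal S\to\mathbb R$ and an episode length $n\ge1$. It is *reward-free* if $r=0$. The occupancy of a policy and the return are

$$
p_\pi(s):=\frac1{n+1}\sum_{i=0}^n\Pr\nolimits_\pi(s_i=s),\qquad R(p):=(n+1)\sum_sp(s)r(s).
$$

Policies may randomize and depend on the history of the current episode, so the set $\mathcal P_\Pi$ of occupancies is compact and convex. Our upper bounds use no other property of this set. States that no policy visits are discarded.

### 2.2 Information rewards

An *information function* is a differentiable, strictly concave $f:(0,\infty)\to\mathbb R$. The function $\psi(x):=xf(1/x)$ is then also differentiable and strictly concave, and we set $\psi(0):=\lim_{x\downarrow0}\psi(x)\in[-\infty,\infty)$. Following Nedergaard and Morales (2026), the optimum of artificial curiosity with reward $r(s)+\beta f(1/p_\pi(s))$, for $\beta>0$, is

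$$
p_{f,\beta}:=\operatorname*{arg\,max}_{p\in\mathcal P_\Pi}\sum_s\big\{p(s)r(s)+\beta\psi(p(s))\big\}.
$$

It exists and is unique, because the objective is upper semicontinuous, finite at an occupancy of full support, and strictly concave where finite.

We describe $f$ through its *marginal bonus*

$$
W(x):=\psi'(x)-\psi'(1/2).
$$

This function is continuous, strictly decreasing and zero at $1/2$. Every such function on $(0,\infty)$ comes from an information function.

For $\alpha\in\mathbb R$, put $\gamma:=(1+\alpha)/2$. The $\alpha$-information function and its marginal bonus are

$$
f_\alpha(x)=\frac{x^\gamma-1}{\gamma(1-\gamma)},\qquad W_\gamma(x)=\int_x^{1/2}z^{-\gamma-1}\,dz. \tag{1}
$$

At the two singular values we take $f_{-1}(x)=\log x$ and $f_1(x)=-x\log x$, for which the formula for $W_\gamma$ remains valid. Maximum entropy exploration is $\alpha=-1$, count-based exploration is $\alpha=0$, and $\alpha=1$ gives the logarithmic barrier $\sum_s\log p(s)$. The associated geometry has curvature $(1-\alpha^2)/4$ (Amari and Nagaoka, 2000), so it is spherical for $|\alpha|<1$ and hyperbolic for $|\alpha|>1$.

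## 3 The information shortfall

An information reward depends only on how often states are visited. It is therefore the same whether one visit reveals everything about a state or thousands are needed. We judge it accordingly, by its performance across all noise levels.

### 3.1 Measuring gathered information

A *sensor* $\chi$ consists of a finite-valued random label $Z$ and a channel from $Z$ to a finite-valued reading $Y$, with $I(Z;Y)>0$. Each state $s$ carries an independent copy $Z_s$ of the label, which does not affect the dynamics. The agent draws $T$ independent states $S_1,\dots,S_T$ from its occupancy $p$ and obtains a fresh reading $Y_i$ of each $Z_{S_i}$. The information it gathers, in the sense of Lindley (1956), is

$$
G_\chi(p):=I\big((Z_s)_{s\in\mathcal S}\,;\,(S_i,Y_i)_{i\le T}\big).
$$

This describes one reading at a uniformly random time in each of $T$ episodes. Taking readings at every step changes $G_\chi$ by a factor of at most $n+1$ (Appendix A.1).

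The *shortfall* of an occupancy compares it with all occupancies that earn at least the same return:

$$
\ell(p):=\sup_\chi\ \sup\left\{\frac{G_\chi(q)}{G_\chi(p)}:q\in\mathcal P_\Pi,\ R(q)\ge R(p)\right\}\ge1.
$$

Let $L_f(N,T)$ be the supremum of $\ell(p_{f,\beta})$ over all environments and all $\beta>0$, and write $L_\alpha:=L_{f_\alpha}$. An upper bound on $L_f$ thus holds along the entire exploration-exploitation trade-off.

The supremum over sensors reduces to one parameter. Define

$$
U_m(p):=\sum_s\min\{1,mp(s)\},\qquad m>0.
$$

For integer $m$, this is within a constant factor of the expected number of distinct states in $m$ samples.

**Lemma 3.1.** *Let $D:=\max_{m\in[1,T]}U_m(q)/U_m(p)$. Then*

$$
c_0D\le\sup_\chi\frac{G_\chi(q)}{G_\chi(p)}\le\frac D{c_0}.
$$

The proof decomposes a concave function into truncations, a standard device in simultaneous optimization (Goel and Estrin, 2005). By the lemma, our results also describe how many distinct states a curious agent discovers at every sample size up to $T$. The lemma also shows that every occupancy has shortfall at most $\min\{N,T\}/c_0$.

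### 3.2 The shortfall of an arbitrary information reward

For $x,z\in(0,1)$, let

$$
\phi(x):=\min\{x,1-x\}\,|W(x)|,\qquad\Phi(z):=\sup_{0<x\le z}\phi(x)\in(0,\infty].
$$

A pair of reals $(\rho,m)$ is *admissible* if $2\le\rho\le N$ and $2\rho\le m\le T$. It is *critical* if, in addition,

$$
\frac\rho m\,W\!\left(\frac1{\rho m}\right)\le\Phi\!\left(1-\frac\rho m\right)+N\,\Phi\!\left(\frac1{Nm}\right). \tag{2}
$$

Let $\lambda_f(N,T)$ be the supremum of $\rho$ over critical pairs, or $1$ if there are none.

**Theorem 3.2.** *For every information function $f$,*

$$
\frac{\lambda_f(N,T)}{300}\le L_f(N,T)\le10\,\lambda_f(N,T).
$$

*The lower bound holds already for reward-free environments with two actions and any prescribed episode length.*

The left side of (2) is the incentive to raise $\rho$ neglected states from probability $1/(\rho m)$ to $1/m$. The right side lists two ways in which this incentive can be outweighed. The first is the bonus attached to a single state, however well known that state already is. The second is the combined bonus of $N$ states so rare that together they appear at most about once in $m$ samples. The theorem says that, up to constants, there is no third way.

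### 3.3 Shortfall and curvature

A bonus that grows slowly near zero is vulnerable to the first effect, and one that grows quickly is vulnerable to the second. For $\alpha$-information, both can be computed.

**Theorem 3.3.** *With constants depending only on $\alpha$,*

$$
L_\alpha(N,T)\asymp
\begin{cases}
\min\Big\{N,\ T,\ N^{\frac{1+\alpha}{3+\alpha}}+T^{\frac{1-\alpha}{3+\alpha}}\Big\},&-1<\alpha\le1,\\[2mm]
\min\Big\{N,\ T,\ \dfrac{\log N}{\log\log N}+\dfrac T{\log T}\Big\},&\alpha=-1,\\[2mm]
\min\{N,T\},&|\alpha|>1.
\end{cases}
$$

In the hyperbolic range, the optimal curious policy has no better guarantee than an arbitrary policy. For $T=N$, maximum entropy exploration improves on this by only a logarithm. For $T=N$ and $-1<\alpha\le1$, the exponent of $N$ is $(1+|\alpha|)/(3+\alpha)$, which has its unique minimum $1/3$ at count-based exploration.

The term $N^{(1+\alpha)/(3+\alpha)}$ has the order of the efficiency ratio of Bertsimas et al. (2012). By itself it would always favor smaller $\alpha$. The interior optimum comes from its competition with the term in $T$.

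## 4 Optimal information rewards

We now optimize the reward, allowing its designer increasing amounts of freedom.

### 4.1 A minimax characterization of $\alpha$-information

Balancing the two terms in Theorem 3.3 gives

$$
\alpha_*:=\frac{\log(T/N)}{\log(NT)}\in(-1,1),\qquad\Lambda:=\exp\left(\frac{\log N\,\log T}{\log N+2\log T}\right).
$$

Tuning $\alpha$ to the environment can help in practice (Yuan et al., 2022). In the worst case it gains only a constant factor over $\alpha_*$, provided $T$ is at least a fixed positive power of $N$.

**Theorem 4.1.** *We have $L_{\alpha_*}(N,T)\le30\Lambda$. Conversely, there is a reward-free environment in which $p_{f_\alpha,\beta}$ is the same occupancy for all $\alpha\in\mathbb R$ and all $\beta>0$, and this occupancy has shortfall at least $(1+\alpha_*)\Lambda/432$.*

Leaving the family $\{f_\alpha\}$ for another fixed function does not help either.

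**Theorem 4.2.** *Fix $\alpha\in(-1,1)$, and let $T_N:=\lceil N^{(1+\alpha)/(1-\alpha)}\rceil$ and $\kappa:=(1+\alpha)/(3+\alpha)$, so that $L_\alpha(N,T_N)\asymp N^\kappa$ for large $N$. Let $f$ be any information function.*

1. *$L_f(N,T_N)\ge N^\kappa/600$ for infinitely many $N$.*
2. *If $L_f(N,T_N)\le N^{\kappa+o(1)}$, then there is $c\in\mathbb R$ such that $f(x)=cx+x^{(1+\alpha)/2+o(1)}$ as $x\to\infty$.*

The term $cx$ does not affect the optima. Each spherical geometry therefore gives the minimax reward for one growth rate of the sample size, and that reward is unique up to subpolynomial factors. For $T=N$, it is the square root.

### 4.2 Tuning the information function

Theorem 4.2 uses the same $f$ at every scale. A function designed for given $N$ and $T$ can do better. Let

$$
\Sigma:=\max_{j\in\{1,2,\dots\}}\min\left\{N^{\frac j{2j+2}},\ T^{\frac1{j+3}}\right\}.
$$

**Theorem 4.3.** *We have*

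$$
\frac\Sigma{1200}\le\inf_fL_f(N,T)\le40\,\Sigma.
$$

*If $T\le N$, then $\Sigma=T^{1/4}$, and the upper bound holds for $f(x)=x\log(1+T^{3/4}/x)$.*

Up to an affine change, the marginal bonus of this last reward is $1/(Tp(s)+T^{1/4})$. This is a reciprocal expected count with a pseudo-count of $T^{1/4}$.

The polynomial loss disappears when the whole function may depend on the environment.

**Theorem 4.4.** *Let $K$ be the least positive integer with $K^K>\min\{N,T\}$. In every reward-free environment, some information function satisfies $\ell(p_{f,\beta})\le11K$ for all $\beta>0$. Conversely, for each integer $J\ge2$ with $J^{2J}\le\min\{N,T\}$, there is a reward-free environment in which every occupancy has shortfall at least $J/16$.*

For the largest such $J$, both bounds have order $\log\nu/\log\log\nu$, where $\nu=\min\{N,T\}$. The upper bound averages solutions optimized for different scales, an idea familiar from approximate majorization (Goel and Meyerson, 2006). Concavity of $U_m$ in $m$ lets us use fewer scales, which saves the factor $\log\log\nu$.

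## 5 Toy example

We illustrate the two terms of (2) with $N=T=10^6$, episode length $n=1$, and a fair one-bit label that is read without noise. The states are a hub, $k$ targets, two common decoys and $d$ rare decoys. Action $a_1$ draws the next state from $p$, action $a_2$ draws it from $q$, and the starting state has law $p$.

| Probability per state | Hub | Target | Rare decoy | Common decoy |
|---|---|---|---|---|
| $p$ | $1/2$ | $10^{-6}/k$ | $10^{-12}$ | half of the remainder, $\approx1/4$ |
| $q$ | $1-10^{-6}k$ | $10^{-6}$ | $0$ | $0$ |

The occupancies are $p+\tau(q-p)$ for $\tau\in[0,1/2]$. The agent gathers at most $4.5$ bits at $\tau=0$, and at least $k(1-e^{-\tau})$ bits in general.

First take $k=10^4$ and $d=0$. In the derivative of the entropy at $\tau=0$, the targets contribute less than $0.23$ and the other states less than $-0.34$, measured with $W_0$. Maximum entropy exploration therefore never takes $a_2$. The count-based objective is increasing on all of $[0,1/2]$, so count-based exploration always takes $a_2$ and gathers more than $3900$ bits.

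Now take $k=500$ and $d=5\cdot10^5$. For the logarithmic barrier, the targets contribute less than $2.5\cdot10^5$ to the derivative at zero, and the rare decoys about $-5\cdot10^5$. This agent also never takes $a_2$. The count-based objective is still increasing at $\tau=0.2$, so count-based exploration gathers more than $90$ bits.

## 6 Conclusion

Information rewards share the same invariances but differ by polynomial factors in the information they are guaranteed to gather. For $T=N$, our results are as follows.

| Reward | Order of the worst-case shortfall |
|---|---|
| $\alpha$-information with $\lvert\alpha\rvert>1$ | $N$ |
| Maximum entropy | $N/\log N$ |
| Logarithmic barrier | $N^{1/2}$ |
| Count-based, optimal among fixed $f$ | $N^{1/3}$ |
| Best $\alpha$ for each environment | $N^{1/3}$ |
| Best $f$ for each $N$ | $N^{1/4}$ |
| Best $f$, or best policy, for each reward-free environment | $\log N/\log\log N$ |

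### 6.1 Choosing an intrinsic reward

The rule $\alpha_*=\log(T/N)/\log(NT)$ moves from maximum entropy exploration when samples are very scarce, through count-based exploration, to the logarithmic barrier when they are abundant. Theorems 4.1 and 4.4 show that adapting the shape of $f$ offers much larger worst-case gains than adapting $\alpha$ and $\beta$.

These are statements about exact optima, finite state spaces and independent labels, with a policy that does not react to its readings. They do not account for the cost of finding the optimum or estimating the occupancy. Correlated labels, which are the natural model for continuous state spaces, remain to be treated.

## A Proofs

We repeatedly use that $U_m(p)$ is nondecreasing in $m$, that $U_m(p)/m$ is nonincreasing, and that $1\le U_m(p)\le\min\{N,m\}$ for $m\ge1$.

### A.1 Proof of Lemma 3.1

Let $h(k)$ be the mutual information between one label and $k$ readings of it. The sampled states are independent of the labels. Given these states, different labels and their readings are independent. Hence

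$$
G_\chi(p)=\sum_s\mathbb E\,h(X_s),\qquad X_s\sim\operatorname{Bin}(T,p(s)).
$$

For readings of a single label, the increments

$$
\Delta_k:=h(k)-h(k-1)=H(Y_k\mid Y_1,\dots,Y_{k-1})-H(Y\mid Z)
$$

are nonnegative. They are nonincreasing because the readings are exchangeable and conditioning reduces entropy. Put $b_j:=\Delta_j-\Delta_{j+1}$ for $j<T$ and $b_T:=\Delta_T$. Then $b_j\ge0$ and $h(k)=\sum_{j=1}^Tb_j\min\{k,j\}$ for $0\le k\le T$.

For $X\sim\operatorname{Bin}(T,x)$, we claim that

$$
c_0\min\{Tx,j\}\le\mathbb E\min\{X,j\}\le\min\{Tx,j\}.
$$

The upper bound is Jensen's inequality. For the lower bound, put each success into one of $j$ bins uniformly at random. The number of occupied bins is at most $\min\{X,j\}$, and its mean is

$$
j\big(1-(1-x/j)^T\big)\ge j\big(1-e^{-Tx/j}\big)\ge c_0\min\{Tx,j\}.
$$

Summing over states and over $j$ gives

$$
c_0\sum_jjb_jU_{T/j}(p)\le G_\chi(p)\le\sum_jjb_jU_{T/j}(p).
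$$

The same holds for $q$, so $G_\chi(q)/G_\chi(p)\le D/c_0$.

Conversely, let $m$ attain $D$. Take a fair bit that each reading reveals with probability $m/T$ and otherwise erases. In bits, $G_\chi(p)=\sum_s\{1-(1-mp(s)/T)^T\}$. This lies between $c_0U_m(p)$ and $U_m(p)$, and likewise for $q$. The ratio is therefore at least $c_0D$. ∎

For the remark on readings at every step, apply an independent uniform cyclic shift to each episode. The data then split into $n+1$ sets, each distributed as in the definition of $G_\chi$. Since $h$ is nondecreasing and subadditive, the total information lies between $G_\chi(p)$ and $(n+1)G_\chi(p)$.

### A.2 Proof of Theorem 3.2

**Upper bound.** Let $p=p_{f,\beta}$, and let $q\in\mathcal P_\Pi$ satisfy $R(q)\ge R(p)$. By optimality, $\sum_s\psi(p(s)+\tau(q(s)-p(s)))$ is maximized over $\tau\in[0,1]$ at $\tau=0$. Taking the right derivative and using $\sum_s(q(s)-p(s))=0$ gives

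$$
\sum_s(q(s)-p(s))\,W(p(s))\le0.
$$

Here $W(0)$ is the limit at zero and $0\cdot\infty=0$. Equivalently,

$$
\sum_{p(s)\le1/2}q(s)W(p(s))\le\sum_{p(s)\le1/2}p(s)W(p(s))+\sum_{p(s)>1/2}(q(s)-p(s))\,|W(p(s))|. \tag{3}
$$

Fix $m\in[1,T]$, put $u:=U_m(p)\ge1$, and define $\rho$ by $U_m(q)=3\rho u$. Suppose that $\rho\ge2$. Since $3\rho\le\min\{N,m\}$, the pair $(\rho,m)$ is admissible. We show that it is critical.

Let $A:=\{s:p(s)\le1/(\rho m)\}$. Each state outside $A$ contributes at least $1/\rho$ to $u$, so there are at most $\rho u$ such states. Thus $3\rho u\le\rho u+mq(A)$, that is, $q(A)\ge2\rho u/m$. All terms on the left of (3) are nonnegative, so that side is at least

$$
\frac{2\rho u}m\,W\!\left(\frac1{\rho m}\right).
$$

We bound the right side of (3) by splitting the states into three classes.

- States with $p(s)\le1/(Nm)$ contribute at most $N\Phi(1/(Nm))$ in total.
- States with $1/(Nm)<p(s)\le1/m$ have total mass at most $u/m$. They contribute at most $(u/m)W(1/(Nm))=uN\phi(1/(Nm))$.
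- There are at most $u$ states with $p(s)>1/m$, and each contributes at most $\Phi(1-\rho/m)$. This is immediate if $p(s)\le1/2$. If $p(s)>1/2$, the contribution is positive only when $p(s)<q(s)\le1-q(A)\le1-\rho/m$, and then it is at most $\phi(p(s))$.

The right side is therefore at most $u\Phi(1-\rho/m)+2uN\Phi(1/(Nm))$. Dividing by $2u$ gives (2).

Consequently $U_m(q)/U_m(p)\le\max\{6,3\lambda_f\}\le6\lambda_f$ for every $m\in[1,T]$. Lemma 3.1 gives $L_f\le6\lambda_f/c_0\le10\lambda_f$.

**Lower bound.** We use the following construction.

**Lemma A.1.** *Let $k\ge1$ be an integer and $m\in[2k,T]$. Let $p$ be a distribution on at most $N$ states, consisting of a hub of mass $\eta\in[1/2,1-k/m]$, $k$ targets of mass $1/(km)$ each, and a set $\mathcal D$ of decoys of positive mass. For every episode length, there is a reward-free two-action environment in which $\ell(p)\ge k/(4U_m(p))$, and in which $p_{f,\beta}=p$ for all $\beta>0$ and every $f$ satisfying*

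$$
\frac km\,W\!\left(\frac1{km}\right)\le\sum_{s\in\mathcal D}\phi(p(s))+\left(1-\eta-\frac km\right)|W(\eta)|. \tag{4}
$$

*Proof.* Let $q$ give mass $1/m$ to each target and the rest to the hub. Start from $p$, and let the two actions draw the next state from $p$ and $q$ respectively. Then

$$
\mathcal P_\Pi=\{p+\tau(q-p):0\le\tau\le n/(n+1)\}.
$$

The derivative of $\sum_s\psi$ along this segment at $\tau=0$ is

$$
\frac{k-1}m\,W\!\left(\frac1{km}\right)-\sum_{s\in\mathcal D}\phi(p(s))-\left(1-\eta-\frac km\right)|W(\eta)|.
$$

Under (4) this is nonpositive, so $p$ is the optimum by concavity. The occupancy $(p+q)/2$ is feasible and has $U_m\ge k/2$. Lemma 3.1 gives $\ell(p)\ge c_0k/(2U_m(p))\ge k/(4U_m(p))$. ∎

Let $(\rho,m)$ be critical. We show that $L_f\ge\rho/288$. As shortfalls are at least $1$, we may assume $\rho\ge9$, and hence $m\ge18$. Put $k:=\lfloor\rho/9\rfloor\ge\rho/18$, and let $B>0$ be the left side of (2). Since $W$ decreases, the left side of (4) is at most $B/9$.

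One of the two terms on the right of (2) is at least $B/2$. Hence one of the following cases holds.

1. Some $x\le1/(Nm)$ has $N\phi(x)\ge B/3$. Take $\eta=1/2$ and $\lfloor N/2\rfloor\ge N/3$ decoys of mass $x$. They contribute at least $B/9$ to the right side of (4).
2. Some $x\le1/2$ has $\phi(x)\ge B/3$. Take $\eta=1/2$ and one decoy of mass $\min\{x,1/4\}$. It contributes at least $\phi(x)/2\ge B/6$.
3. Some $x\in(1/2,1-\rho/m]$ has $\phi(x)\ge B/3$. Take $\eta=x$. Since $1-x\ge9k/m$, the last term of (4) is at least $\phi(x)/2\ge B/6$.

In each case, give the remaining mass, which is positive, to one further decoy. The number of states is at most $2+N/9+N/2\le N$, and (4) holds.

The hub, the set of targets, the last decoy and the set of other decoys each contribute at most $1$ to $U_m(p)$. Lemma A.1 gives $L_f\ge k/16\ge\rho/288$. Taking the supremum over critical pairs completes the proof. If there are none, the bound follows from $L_f\ge1$. ∎

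### A.3 Proof of Theorem 3.3

By Theorem 3.2, it suffices to estimate $\lambda_{f_\alpha}$, which always lies in $[1,\min\{N,T\}]$. If $\gamma>1$, then $\phi(x)\to\infty$ as $x\downarrow0$. Every admissible pair is then critical, so $\lambda_{f_\alpha}\asymp\min\{N,T\}$.

Let $\gamma\le1$. On $(0,1/8]$, formula (1) shows that $W_\gamma(x)$ is comparable to $x^{-\gamma}$ if $\gamma>0$, to $\log(1/x)$ if $\gamma=0$, and to $1$ if $\gamma<0$. It follows that $\Phi(z)\asymp zW_\gamma(z)$ for $z\le1/8$. Moreover, $\phi$ is bounded on $(0,1)$, so $\Phi(1-\rho/m)\asymp1$.

For admissible pairs, both $1/(\rho m)$ and $1/(Nm)$ are at most $1/8$. Multiply (2) by $m^{1-\gamma}$ if $\gamma>0$, and by $m$ otherwise. Its two sides become comparable to the following quantities.

| Range | Left side | Right side |
|---|---|---|
| $0<\gamma\le1$ | $\rho^{1+\gamma}$ | $m^{1-\gamma}+N^\gamma$ |
| $\gamma=0$ | $\rho\log m$ | $m+\log N$ |
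| $\gamma<0$ | $\rho$ | $m$ |

In the first and third rows, $m\le T$ gives the stated upper bounds. For the lower bounds, take $m=T$ and let $\rho$ be a sufficiently small constant multiple of the stated expression. This pair is critical if $\rho\ge2$. If $\rho<2$, the bound follows from $\lambda_{f_\alpha}\ge1$.

In the second row, a critical pair satisfies either $\rho=O(m/\log m)=O(T/\log T)$ or $\rho\log\rho=O(\log N)$. This gives the upper bound. For the lower bound, argue as above with a small constant $c$ and the two choices

$$
\rho=c\min\{N,T/\log T\},\ \ m=T,\qquad\text{and}\qquad\rho=c\min\{T,\log N/\log\log N\},\ \ m=2\rho.
$$

The larger of these values of $\rho$ is comparable to the stated expression. ∎

### A.4 Proof of Theorem 4.1

Put $g:=(1+\alpha_*)/2=\log T/\log(NT)\in(0,1)$. Then

$$
N^g=T^{1-g}=\Lambda^{1+g},\qquad1\le\Lambda\le\min\{\sqrt N,T\}.
$$

**Upper bound.** We have $gW_g(x)=x^{-g}-2^g$. Hence $g\phi\le1$ on $(0,1)$, and $g\Phi(z)\le z^{1-g}$ for $z\le1/2$. Since $2^g\rho/m\le1$, multiplying (2) by $g$ gives

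$$
\rho^{1+g}m^{g-1}-1\le1+N^gm^{g-1}.
$$

Thus $\rho^{1+g}\le2T^{1-g}+N^g=3\Lambda^{1+g}$, and $\lambda_{f_{\alpha_*}}\le3\Lambda$. Theorem 3.2 gives the claim.

**Lower bound.** Let $k:=\lfloor g\Lambda/6\rfloor$. If $k=0$, any reward-free environment with one action suffices. Otherwise $k\ge g\Lambda/12$, and we apply Lemma A.1 with $m=T$ and $\eta=1/2$. We take one decoy of mass $1/4$, $\lfloor N/2\rfloor$ decoys of mass $a:=1/(NT)$, and one decoy with the remaining mass, which is positive.

There are at most $3+\sqrt N/6+N/2\le N$ states, and $U_T(p)\le9/2$. Therefore

$$
\ell(p)\ge\frac k{18}\ge\frac{g\Lambda}{216}=\frac{(1+\alpha_*)\Lambda}{432}.
$$

It remains to verify (4) for every $\gamma\in\mathbb R$. Let $b:=1/(kT)$, so that $a<b<1/4$. It suffices to show

$$
\frac kT\,W_\gamma(b)\le\frac14W_\gamma(1/4)+\frac1{3T}W_\gamma(a). \tag{5}
$$

For $0<x<y<1/2$,

$$
\frac{W_\gamma(x)}{W_\gamma(y)}=1+\frac{\int_x^y(z/y)^{-\gamma-1}dz}{\int_y^{1/2}(z/y)^{-\gamma-1}dz}.
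$$

The numerator increases with $\gamma$ and the denominator decreases, so the ratio increases with $\gamma$.

If $\gamma\le g$, use $W_g(b)\le b^{-g}/g$ and $W_g(1/4)\ge\log2$ to get

$$
\frac kT\,\frac{W_\gamma(b)}{W_\gamma(1/4)}\le\frac kT\,\frac{(kT)^g}{g\log2}=\frac{(k/\Lambda)^{1+g}}{g\log2}\le\frac1{6\log2}<\frac14.
$$

If $\gamma\ge g$, then

$$
k\,\frac{W_\gamma(b)}{W_\gamma(a)}\le k\,\frac{b^{-g}-2^g}{a^{-g}-2^g}\le k\left(\frac ab\right)^g=\left(\frac k\Lambda\right)^{1+g}\le\frac16.
$$

In both cases (5) holds. ∎

### A.5 Proof of Theorem 4.2

Let $\gamma=(1+\alpha)/2$ and $\theta:=\gamma/(1-\gamma)$. Then $T_N=\lceil N^\theta\rceil$, $\kappa=\gamma/(1+\gamma)<\min\{1,\theta\}$, and

$$
\frac{\theta-\kappa}{\theta+\kappa}=\gamma=\frac\kappa{1-\kappa}. \tag{6}
$$

Put $V(y):=W(1/y)$, which is continuous, increasing and positive for $y>2$.

**Claim.** *Let $\kappa\le a<\min\{1,\theta\}$. Suppose that $\lambda_f(N,T_N)<\rho_N:=N^a/2$ for all large $N$. Then, as $y\to\infty$,*

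$$
V(y)=\Omega\big(y^{(\theta-a)/(\theta+a)}\big)\qquad\text{and}\qquad V(y)=o\big(y^{a/(1-a)}\big).
$$

For large $N$, the pairs $(\rho_N,N^\theta)$ and $(\rho_N,2\rho_N)$ are admissible and not critical. Failure of (2) for the first pair gives

$$
V(N^{\theta+a}/2)\ge2\phi(1/4)\,N^{\theta-a}.
$$

Consecutive arguments on the left have ratio tending to $1$, and $V$ is increasing. This proves the first estimate.

Put $y_N:=2\rho_N^2$ and $z_N:=2\rho_NN$. Failure of (2) for the second pair, keeping only the last term, gives $V(z_N)\le\rho_NV(y_N)$. Let $b:=a/(1-a)$ and $E(y):=V(y)/y^b$. Since $a(1+b)=b$,

$$
E(z_N)\le\rho_N(\rho_N/N)^bE(y_N)=2^{-1-b}E(y_N)\le\tfrac12E(y_N).
$$

Given a large $z$, choose $N$ with $z_{N-1}<z\le z_N$. We have $z_N/z_{N-1}\to1$ and $y_N/z_N\to0$. So for all $z$ beyond some $z_*\ge4$,

$$
E(z)\le(z_N/z_{N-1})^bE(z_N)\le\tfrac34E(y_N),\qquad4\le y_N\le z/2.
$$

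Iterating shows that $E$ is bounded on $[4,\infty)$ by its maximum on $[4,z_*]$. Since $y_N\to\infty$ with $z$, the same inequality gives $\limsup E\le\frac34\limsup E$. Hence $E(y)\to0$, and the claim is proved.

For $a=\kappa$, the two estimates contradict each other by (6). So $\lambda_f(N,T_N)\ge N^\kappa/2$ infinitely often, and Theorem 3.2 gives part 1.

Under the hypothesis of part 2, Theorem 3.2 shows that the claim applies to every $a\in(\kappa,\min\{1,\theta\})$. Letting $a\downarrow\kappa$ and using (6) gives $V(y)=y^{\gamma+o(1)}$. Thus $\psi'(x)=x^{-\gamma+o(1)}$ as $x\downarrow0$. Since $\gamma<1$, integration shows that $\psi(0)$ is finite and that $\psi(x)-\psi(0)=x^{1-\gamma+o(1)}$. Finally,

$$
f(y)=y\psi(1/y)=\psi(0)\,y+y^{\gamma+o(1)}.\qquad∎
$$

### A.6 Proof of Theorem 4.3

The maximum defining $\Sigma$ is attained, because its terms tend to $1$ and the first is at least $2$. Also $\Sigma<\sqrt N$ and $\Sigma\le T^{1/4}$. If $T\le N$, the term $j=1$ gives $\Sigma=T^{1/4}$.

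**Lower bound.** By Theorem 3.2, it suffices to show $\lambda_f\ge\Sigma/4$. This is clear if $\Sigma<4$. Otherwise, put $\rho:=\Sigma/2$ and suppose for contradiction that $\lambda_f<\rho$.

Then (2) fails for every $m\in[2\rho,T]$. Write $x=1/(\rho m)$ and $x_0:=1/(2\rho^2)$. Comparing the left side of (2) with each term on the right gives

$$
\rho^2xW(x)>x_0W(x_0)\quad\text{and}\quad\rho W(x)>W(x\rho/N)\qquad\text{for }\frac1{\rho T}\le x\le x_0. \tag{7}
$$

Let $x_j:=\max\{x_0(\rho/N)^j,1/(\rho T)\}$. Since $x_{j+1}\ge x_j\rho/N$, the second inequality in (7) gives $W(x_j)\le\rho^jW(x_0)$ by induction. The first inequality, applied at $x_j$, then gives

$$
\rho^{j+2}>\frac{x_0}{x_j}=\min\left\{\Big(\frac N\rho\Big)^j,\ \frac T{2\rho}\right\}.
$$

So for every $j\ge1$, either $N^j<\rho^{2j+2}$ or $T<2\rho^{j+3}$. Every term in the maximum defining $\Sigma$ is then less than $2\rho=\Sigma$, a contradiction.

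**Upper bound.** Write $\sigma:=\Sigma$ and $P:=N/\sigma>\sigma$. Define $V(y):=y$ for $0<y\le\sigma^3$, and

$$
V(y):=\max\{\sigma^{j+2},\ y(\sigma/P)^j\}\qquad\text{for }\sigma^3P^{j-1}\le y\le\sigma^3P^j,\quad j\ge1.
$$

The pieces agree at their endpoints. The function $V$ is continuous and nondecreasing, and $V(y)/y$ is nonincreasing and at most $1$. Moreover,

$$
V(Py)=\sigma V(y)\ \text{ for }y\ge\sigma^2,\qquad V(y)\ge y/\sigma^2\ \text{ for }y\le\sigma T. \tag{8}
$$

The first property follows by substitution. The second is clear for $y\le\sigma^3$. If $y\le\sigma T$ lies in the $j$th piece, then the definition of $\Sigma$ gives

$$
\frac{\sigma^2V(y)}y\ge\max\left\{\frac{\sigma^{j+3}}T,\ \frac{\sigma^{2j+2}}{N^j}\right\}\ge1.
$$

Let $f$ have marginal bonus $W(x):=V(1/x)-x-3/2$, which is continuous, strictly decreasing and zero at $1/2$. We have $W(x)\le V(1/x)$ everywhere, and $|W|\le3/2$ on $[1/2,1]$. Hence $\Phi\le1$ and $N\Phi(1/(Nm))\le V(Nm)/m$. For $x\le1/8$ we have $V(1/x)\ge8$, so $W(x)\ge V(1/x)/2$.

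If $(\rho,m)$ is critical and $\rho\ge\sigma$, then (2) and (8), the latter applied at $y=\sigma m$, give

$$
\tfrac12\rho V(\sigma m)\le\tfrac12\rho V(\rho m)\le m+V(Nm)\le2\sigma V(\sigma m).
$$

Thus $\lambda_f\le4\sigma$, and $L_f\le40\Sigma$ by Theorem 3.2.

**The explicit reward.** Let $\varepsilon:=T^{-3/4}$. For $f(x)=x\log(1+T^{3/4}/x)$, we have

$$
W(x)=\frac1{x+\varepsilon}-\frac1{1/2+\varepsilon}.
$$

So $\Phi\le1$ and $N\Phi(1/(Nm))\le1/(m\varepsilon)$. Using $2\rho\le m$, a critical pair satisfies

$$
\frac\rho{1/\rho+m\varepsilon}\le2+\frac1{m\varepsilon},\qquad\text{hence}\qquad\rho\le2+\frac{T^{3/4}}{2\rho^2}+2T^{1/4}.
$$

If $\rho\ge T^{1/4}$, the last expression is at most $4T^{1/4}$, because $T^{1/4}\ge2$. Thus $\lambda_f\le4T^{1/4}$ and $L_f\le40T^{1/4}$. ∎

### A.7 Proof of Theorem 4.4

**Upper bound.** Let $O_m:=\max_{q\in\mathcal P_\Pi}U_m(q)$. This function is continuous and nondecreasing, $O_m/m$ is nonincreasing, $O_1=1$ and $O_T<K^K$.

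For each integer $i\ge0$ with $K^i\le O_T$, let $m_i$ be the least $m\ge1$ with $O_m\ge K^i$, and let $q_i$ attain $O_{m_i}$. There are at most $K$ such indices. The average $\bar p\in\mathcal P_\Pi$ of the $q_i$ therefore satisfies $\bar p\ge q_i/K$ pointwise.

Given $m\in[1,T]$, choose $i$ with $K^i\le O_m<K^{i+1}$. Then $m\ge m_i$, and

$$
U_m(\bar p)\ge U_{m/K}(q_i)\ge\min\left\{O_{m_i},\ \frac mK\,\frac{O_{m_i}}{m_i}\right\}\ge\frac{O_m}K. \tag{9}
$$

We now replace $\bar p$ by the optimum of an information reward. Let $d:=1+\lfloor\log_2T\rfloor$. For $0\le j<d$, define

$$
H_j(p):=\sum_s\big(1-e^{-2^jp(s)}\big),\qquad\text{so that}\qquad c_0U_{2^j}\le H_j\le U_{2^j}.
$$

Let $p$ minimize $F:=\sum_j(O_{2^j}/H_j)^d$ over $\mathcal P_\Pi$. By (9), $F(p)\le F(\bar p)\le d(K/c_0)^d$. Since $d^{1/d}\le2$, it follows that $O_{2^j}\le(2K/c_0)U_{2^j}(p)$ for every $j$.

For $m\in[1,T]$, choose $j$ with $2^j\le m<2^{j+1}$. Then $O_m\le2O_{2^j}\le(4K/c_0)U_m(p)$. Lemma 3.1 gives $\ell(p)\le4K/c_0^2\le11K$.

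Put $a_j:=O_{2^j}^d/H_j(p)^{d+1}>0$. First-order optimality for $F$ says that $\sum_ja_j\langle\nabla H_j(p),q-p\rangle\le0$ for all $q\in\mathcal P_\Pi$. So $p$ maximizes the concave function $\sum_ja_jH_j$. That is, $p=p_{f,\beta}$ for the information function with

$$
\psi(x)=\sum_ja_j\big(1-e^{-2^jx}\big).
$$

**Lower bound.** Take a hub, which is the starting state, and disjoint blocks $1,\dots,J$, where block $i$ has $J^i$ states. There are at most $2J^J\le N$ states. From any state, action $i$ moves to each state of block $i$ with probability $J^{-2i}$, and otherwise to the hub.

Every occupancy $p$ gives mass $\tau_iJ^{-2i}$ to each state of block $i$, where $\tau_i\ge0$ and $\sum_i\tau_i=n/(n+1)$. Choose $j$ with $\tau_j\le1/J$, and let $m:=J^{2j}\le T$. Then

$$
U_m(p)\le\sum_{i=0}^{j-1}J^i+\tau_jJ^j+\sum_{i>j}\tau_iJ^{2j-i}\le4J^{j-1}.
$$

The policy that always takes action $j$ has $U_m\ge J^j/2$. Lemma 3.1 gives $\ell(p)\ge c_0J/8\ge J/16$. ∎
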